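# Estimating location under an unrestricted background: a Fourier criterion and exact rates for typical locations

Claude

*Autonomous unpublished manuscript*

## Abstract

A known density $f$ on $\mathbb R^d$ is shifted by an unknown $\theta$ and mixed with a fixed proportion of completely unrestricted background. No estimator is consistent for all pairs of location and background. We ask whether an estimator can succeed, for every background, on all but a small part of a cube of locations.

The answer depends on the characteristic function of $f$. If it is not integrable, there are confidence sets of arbitrarily small volume whose large-sample coverage, averaged over $\theta$, is close to one uniformly over backgrounds. For compactly supported $f$, the converse holds up to a logarithmic weight.

When $f$ is bounded and its Fourier mass grows like a power in every direction, we construct an estimator with a polynomial rate. It returns a list of bounded length, or a single point when the contamination is small. The rate is optimal under a matching smoothness condition. For $f\propto(1-|x|^2)_+^a$ and small contamination, consistency outside a small set of locations is possible exactly when $a\le(d-1)/2$. For $1/2<a\le(d-1)/2$ the optimal rate is $n^{-(d+1-2a)/(2d)}$. This range includes families with finite Fisher information. For the normal family, in contrast, every estimator has a fixed background under which it is inconsistent at almost every location.

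## 1 Introduction

A heterogeneous sample often contains one component whose shape is understood and a remainder about which nothing is known. Barua and Basu (2025), building on You et al. (2024), propose to estimate the location of that component while leaving the remainder unrestricted. They obtain consistency and the limit law of an oracle who knows the background. Their Assumption 3, however, postulates that a weighted kernel estimate converges to the true background. The underlying question therefore remains: when do the data determine the location, and how accurately?

The classical answer is negative. In the contamination model of Huber (1964), the worst-case error stays bounded away from zero (see Chen, Gao and Ren, 2018). Positive results add structure. In Bordes, Delmas and Vandekerkhove (2006) and Patra and Sen (2016), one component is fully known. Under mean-shift contamination, the background must itself be a mixture of translates of $f$ (Kotekal and Gao, 2025). Diakonikolas et al. (2026) and Kalavasis et al. (2026) show that slow Fourier decay helps in that model, and the latter also separate slowly decaying components from smoother ones. In regression, arbitrary response outliers can be tolerated when they are independent of the design (d'Orsi, Novikov and Steurer, 2021). List decoding allows an arbitrary background (Charikar, Steinhardt and Valiant, 2017), but higher accuracy requires longer lists (Chen et al., 2025).

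We leave the background unrestricted and change the order of the quantifiers. The classical lower bound tailors the background to the true location. We fix the background first, and ask at how many locations it can defeat the estimator. It may be singular, rougher than $f$, and chosen with knowledge of the estimator and the sample size.

Computationally, we work with the space that the sample leaves empty. An arbitrary additive background then becomes a multiplicative factor in $[0,1]$. We correlate the resulting statistic with the Fourier phase of $f$ and refine the estimate over $O(\log n)$ bandwidths. The background is never estimated.

Statistically, we prove (i) a criterion, sharp up to a logarithm for compactly supported $f$, for the existence of small confidence sets; (ii) consistency outside a small set of locations, with rates, when the Fourier mass of a bounded $f$ grows like a power and in two boundary cases; and (iii) lower bounds under a smoothness condition. Where the bounds meet, there are three regimes. For rough densities the unknown background costs nothing in rate. For intermediate ones the rate is polynomial but slower than $n^{-1/2}$. Beyond $d/2$ square-integrable derivatives, with mild tail conditions, consistency is lost at almost every location. To our knowledge, the criterion and the intermediate rates are new.

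Several ingredients have precedents. The rates for rough densities with a known background are classical (Ibragimov and Has'minskii, 1981). Phase-only filters appear in Horner and Gianino (1984), and games between a linear filter and power-constrained noise in Zetterberg (1962) and Kassam and Poor (1985). The factorization of empty-space probabilities under superposition is standard in spatial statistics (van Lieshout and Baddeley, 1996). Proposition 1 uses the symmetrization argument for arbitrarily varying channels (Csiszár and Narayan, 1988).

## 2 Estimating one dominant component

We observe independent $Y_1,\dots,Y_n$ with law
$$
P_{\theta,G}(dx)=\alpha f(x-\theta)\,dx+G(dx),\qquad \theta\in\mathcal C=[0,1]^d .
$$
The dimension is fixed and $f$ is known. The *background* $G$ is any nonnegative measure of mass $\varepsilon=1-\alpha$. Both $G$ and $\alpha$ are unknown. Write
$$
\overline{\Pr}_G(\cdot)=\int_{\mathcal C}\Pr_{\theta,G}(\cdot)\,d\theta ,
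$$
with expectation $\overline{\mathbb E}$. An event that is unlikely under $\overline{\Pr}_G$ is unlikely at all but a small volume of locations.

Put $\hat g(\xi)=\int e^{-i\xi\cdot x}g(x)\,dx$ and $\|g\|_A=(2\pi)^{-d}\|\hat g\|_1$. This is the norm of the Wiener algebra $A$. We adjoin constants by $\|c+g\|_A=|c|+\|g\|_A$. The norm is submultiplicative and dominates the supremum norm. Constants $c,C$ may change between occurrences and never depend on $n$, $\theta$ or the shape of $G$.

The upper bounds use the following condition.

**Assumption 1 (Fourier growth of order $\gamma\in(0,d/2)$).** The density $f$ is bounded, and for all $R\ge1$ and unit vectors $v$,
$$
\int_{|\xi|\le R}|\hat f(\xi)|\,d\xi\le CR^\gamma,\qquad
\int_{|\xi|\le R}(v\cdot\xi)^2|\hat f(\xi)|\,d\xi\ge cR^{\gamma+2}.
$$

For the lower bounds, fix a smooth even $\chi$ that equals one on $|\xi|\le1/2$ and vanishes on $|\xi|\ge1$. Write $f=\sum_{j\ge0}f^{(j)}$, where $f^{(0)}$ has transform $\chi\hat f$, and $f^{(j)}$ has transform $\{\chi(2^{-j}\xi)-\chi(2^{1-j}\xi)\}\hat f$ for $j\ge1$.

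**Assumption 2 (smoothness of order $\beta>0$).** For some $q>d$ and $w(x)=(1+|x|^2)^{q/2}$, we have $\|wf^{(j)}\|_2\le C2^{-j\beta}$ for all $j$.

This is a weighted Besov condition. Our bounds match when both assumptions hold with $\beta=d/2-\gamma$. Section 5 gives examples.

### 2.1 Empty-space statistics via kernel products

Let $\nu=n/2$. Draw $n'\sim\mathrm{Poisson}(\nu)$ and use the first $n'$ observations. The event $n'>n$ has probability at most $e^{-cn}$, and on it we return a default answer. We may therefore treat the data as a Poisson process with intensity $\nu P$, where $P=P_{\theta,G}$.

Let $K$ be the standard normal density and $K_h=h^{-d}K(\cdot/h)$. Write $f_h,G_h,P_h$ for convolutions with $K_h$. For $0<t\le\nu h^d$, define
$$
V(x)=\prod_{i\le n'}\Big\{1-\frac t\nu K_h(x-Y_i)\Big\},\qquad N(x)=1-e^{-tG_h(x)} .
$$
Every factor of $V$ lies in $[1/2,1]$.

**Lemma 1.** We have
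$$
\mathbb EV(x)=e^{-t\alpha f_h(x-\theta)}\{1-N(x)\},\qquad \|N\|_2^2\le t\varepsilon .
$$
For real $\Psi\in L^2$,
$$
\operatorname{Var}\Big(\frac1t\int\Psi\,(1-V)\Big)\le\frac1\nu\int\Psi^2P_he^{-tP_h}.
$$

**Lemma 2.** Let $\psi\in L^2$ satisfy $|\hat\psi|\le1$. If $\|g\|_A<\infty$ and $N\in L^2$, then
$$
\int\Big|\int\psi(x)g(x)N(x+\theta)\,dx\Big|^2d\theta\le\|g\|_A^2\|N\|_2^2 .
$$
If also $g\in L^2$, then $|\int\psi g|\le\|g\|_A$.

Such a filter responds boundedly to the background at a typical location. If $\hat\psi$ is the phase of $\hat f$, its response to the signal grows with the Fourier mass of $f$.

### 2.2 Consistency and rates of convergence

The first theorem needs neither assumption.

**Theorem 1 (Fourier criterion).**

(i) Suppose $\hat f\notin L^1$. For all $\underline\alpha,\eta,v\in(0,1)$ there are confidence sets $\mathcal S_n$ of volume at most $v$ such that
$$
\liminf_{n\to\infty}\ \inf_{G:\,\alpha\ge\underline\alpha}\overline{\Pr}_G(\theta\in\mathcal S_n)\ge1-\eta .
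$$

(ii) Suppose $f$ has compact support and $\int|\hat f(\xi)|\log(2+|\xi|)\,d\xi<\infty$. Fix $\alpha\in(0,1)$. There is $C=C(f,\alpha)$ such that, for every $n$, every confidence set of volume at most $v$ satisfies
$$
\inf_G\overline{\Pr}_G(\theta\in\mathcal S_n)\le C\sqrt v .
$$

A set of small volume need not have small diameter, so we turn to estimators. For $0<\beta\le d/2$, put
$$
\delta_n=\begin{cases}
n^{-1/(2\beta)},&\beta<1,\\
(n\log n)^{-1/2},&\beta=1\text{ and }d\ge3,\\
n^{-1/2+(\beta-1)/d},&\text{otherwise}.
\end{cases}
$$
At $\beta=d/2$ this equals $n^{-1/d}$.

**Theorem 2 (consistency and rates).** Let Assumption 1 hold, and define $\delta_n$ with $\beta=d/2-\gamma$.

(i) For all $\underline\alpha,\eta\in(0,1)$ there are constants $L,B$ and data-dependent lists $\mathcal L_n$ of at most $L$ points such that
$$
\limsup_{n\to\infty}\ \sup_{G:\,\alpha\ge\underline\alpha}\overline{\Pr}_G\{\operatorname{dist}(\theta,\mathcal L_n)>B\delta_n\}\le\eta .
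$$

(ii) There are $C,\varepsilon_0>0$, depending only on $f$, with the following property. For every $\bar\varepsilon\in(0,\varepsilon_0]$ and $\eta>0$, there are a constant $B$ and a point estimator $\hat\theta_n$ such that
$$
\limsup_{n\to\infty}\ \sup_{G:\,\varepsilon\le\bar\varepsilon}\overline{\Pr}_G(|\hat\theta_n-\theta|>B\delta_n)\le C\bar\varepsilon^{\,1+\gamma}+\eta .
$$
Moreover, every such $G$ has an exceptional set $E_G$ of volume at most $C\bar\varepsilon^{\,1+\gamma}$, and $\hat\theta_n\to\theta$ in probability for every $\theta\in\mathcal C\setminus E_G$.

The next theorem treats two cases on the boundary $\gamma=0$.

**Theorem 3 (boundary cases).** Suppose that either

(a) $d=1$ and $f$ has unequal finite one-sided limits at some point, or

(b) $d\ge2$ and $f\propto(1-|x|^2)_+^{(d-1)/2}$.

There are $C,\varepsilon_0>0$ and an estimator $\hat\theta_n$ with the following property. Every $G$ of mass $\varepsilon\le\varepsilon_0$ has a set $E_G$ of volume at most $C\varepsilon$ such that, for $\theta\in\mathcal C\setminus E_G$ and $B\ge1$,
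$$
\Pr_{\theta,G}(|\hat\theta_n-\theta|>Bn^{-1/d})\le C(B^{-d}+n^{-1}).
$$

**Theorem 4 (lower bounds).** Let Assumption 2 hold. Fix $\alpha\in(0,1)$, which may be known. Let $\mathcal L_n$ be any data-dependent lists of bounded length.

(i) If $\beta\le d/2$ and $\delta_n'=o(\delta_n)$, then
$$
\inf_G\overline{\Pr}_G\{\operatorname{dist}(\theta,\mathcal L_n)\le\delta_n'\}\to0 .
$$
If $\beta<1$, or if $\beta=1$ and $d\ge3$, one fixed and known background suffices.

(ii) If $\beta>d/2$, there is a fixed background with a bounded continuous density under which $\operatorname{dist}(\theta,\mathcal L_n)\to0$ in probability only for a Lebesgue-null set of $\theta\in\mathcal C$.

In particular, the rate $n^{-1/2}$ is unattainable whenever $\beta>1$. The exceptional sets in Theorems 2 and 3 are also unavoidable.

**Proposition 1.** Let $f$ be continuous almost everywhere and fix $\alpha\in(0,1)$. There is $c>0$ such that every sequence of point estimators is inconsistent, under some fixed background, on a set of locations of volume at least $c$.

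### 2.3 Estimation algorithm

Let $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=0$. For a bandwidth $h\le1$, define the filter $\psi:\mathbb R^d\to\mathbb R^{d+1}$ and the matrix $H$ by
$$
\hat\psi(\xi)=\begin{pmatrix}1\\-ih\xi\end{pmatrix}\operatorname{sgn}\hat f(\xi)\,\mathbf 1\{|\xi|\le1/h\},
$$
$$
H=(2\pi)^{-d}\int_{|\xi|\le1/h}\begin{pmatrix}1&0\\0&h^2\xi\xi^\top\end{pmatrix}|\hat f_h(\xi)|\,d\xi .
$$
Assumption 1 gives $H\succeq ch^{-\gamma}I$. The score at a trial weight $p$ and trial location $\vartheta$ is
$$
S(p,\vartheta)=\frac1t\int\psi(x)\big\{1-e^{tpf_h(x)}V(x+\vartheta)\big\}\,dx .
$$

**Algorithm 1 (multiscale phase matching).** The inputs are a starting pair $(p,\vartheta)$ with $p\in[\underline\alpha,1]$, a bandwidth $h_0\le1$ and a constant $M\ge1$. The small constant $c_*$ depends only on $f$ and $\underline\alpha$.

1. **Schedule.** Put $h_j=2^{-j}h_0$.
   - If $\beta<1$, let $J$ be the last index with $nh_J^{2\beta}\ge M$, and put $r_j=c_*$.
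   - If $\beta\ge1$, let $J$ be the last index with $nh_J^d\ge1$, and put $r_j=\min(c_*,M2^{J-j}h_j^\gamma)$.

   Set $\lambda_j=r_jh_j^{-\gamma}$ and $t_j=\min(c_*/\lambda_j,\nu h_j^d)$.

2. **Updates.** For $j=0,\dots,J$, compute $(u_0,u)=H^{-1}S(p,\vartheta)$ with $(h,t)=(h_j,t_j)$. Add to $\vartheta$ the step $h_ju/p$, truncated to length $h_j$. Then replace $p$ by the point of $[\underline\alpha,1]$ nearest to $p+u_0$.

3. **Averaging, only if $\beta=1$.** Fix a large constant $R$. For each $h\in[n^{-0.45},n^{-0.4}]$ that is an integer power of $R$, compute the step $hu/p$ from the current pair. Use $t=\nu h^d$, and restrict the frequencies in $\psi$ and $H$ to $1/(Rh)<|\xi|\le1/h$. Add to $\vartheta$ the average of these steps, truncated to length $n^{-0.4}$.

The output is $\vartheta$.

**Notes on initialization.** For a list, start from every point of a grid on $[\underline\alpha,1]\times\mathcal C$ with accuracy $c_*$ in weight and $c_*h_0$ in location. This needs $O(h_0^{-d})$ starts.

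For a point estimate, choose $s\in(0,1]$ with $|\hat f(se_k)|\ge1/2$ for every coordinate vector $e_k$. Start from $p=1$ and
$$
\tilde\theta_k=-s^{-1}\arg\Big\{\frac{n^{-1}\sum_{l\le n}e^{-isY_{lk}}}{\hat f(se_k)}\Big\}.
$$
The expression in braces has mean $e^{-is\theta_k}+O(\varepsilon)$. Chebyshev's inequality therefore gives
$$
\Pr_{\theta,G}(|\tilde\theta-\theta|>C\varepsilon+x)\le C/(nx^2).\tag{1}
$$

## 3 Estimating several components

Now let the sampling law be
$$
\sum_{j=1}^m\alpha_jf(x-\theta_j)\,dx+G(dx).
$$
Barua and Basu remove the components one at a time. Here each component can regard the others as part of its background, so one run serves them all. The number $m$ need not be known, and no component need be dominant.

**Corollary 1.** Let Assumption 1 hold and let $\underline\alpha,\eta\in(0,1)$. There are constants $L,B$ and lists of at most $L$ points with the following property. For all large $n$, uniformly in $m$, the weights and $G$, every $\theta_j$ with $\alpha_j\ge\underline\alpha$ lies within $B\delta_n$ of the list, with probability at least $1-\eta$ when averaged over $(\theta_1,\dots,\theta_m)\in\mathcal C^m$.

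## 4 Conclusion

An unrestricted background need not cause an irreducible error at a typical location. Whether it does depends on the Fourier mass of the signal, and even families with finite Fisher information can be estimated at a polynomial rate. For the normal family, no estimator achieves this.

We have not closed the logarithmic gap in Theorem 1. On the boundary $\gamma=0$, our rates cover only the two classes in Theorem 3. The scores are convolutions, which suggests a binned FFT implementation, but we have not analysed its discretization error.

## 5 Examples

The examples are analytic. We use three sufficient conditions for Assumption 2.

- A Schwartz density satisfies it for every $\beta$.
- For $\beta\le1$, it suffices that $wf\in L^2$ and $\|w\{f(\cdot-y)-f\}\|_2\le C|y|^\beta$ for $|y|\le1$. Indeed, for $j\ge1$, $f^{(j)}$ is an integral of differences of $f$ against a Schwartz kernel of width $2^{-j}$.
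- For compactly supported $f$, it suffices that $|\hat f(\xi)|\le C|\xi|^{-\beta-d/2}$. Use Plancherel's theorem near the support and the decay of the kernel away from it.

### 5.1 Densities on the line

Suppose $f$ has finitely many jumps, is absolutely continuous between them, and satisfies $wf,wf'\in L^2$.

If there is a jump, Assumption 2 holds with $\beta=1/2$. For small contamination, Theorems 3 and 4 give the exact rate $1/n$. This covers the uniform, exponential and truncated normal densities.

If there is no jump, Assumption 2 holds with $\beta=1$, and Theorem 4(ii) excludes consistency. This covers the normal, logistic, Laplace and Cauchy densities; take $q=5/4$. The normal density falls under Theorem 4(ii) in every fixed dimension.

### 5.2 Spherical and product beta densities

Let $f\propto(1-|x|^2)_+^a$ with $a\ge0$, where $a=0$ means the uniform density on the ball. Its transform is a multiple of $|\xi|^{-d/2-a}J_{d/2+a}(|\xi|)$, where $J_{d/2+a}$ is the Bessel function. Hence
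$$
\hat f(\xi)=c|\xi|^{-(d+1)/2-a}\{\cos(|\xi|-c')+O(|\xi|^{-1})\}.
$$
Assumption 2 holds with $\beta=a+1/2$. When $a<(d-1)/2$, Assumption 1 holds with $\gamma=d/2-\beta$. For small contamination, Theorems 2–4 therefore settle every case.

| Exponent | Optimal rate |
|---|---|
| $a<1/2$ and $a\le(d-1)/2$ | $n^{-1/(2a+1)}$ |
| $a=1/2$, $d=2$ | $n^{-1/2}$ |
| $a=1/2$, $d\ge3$ | $(n\log n)^{-1/2}$ |
| $1/2<a\le(d-1)/2$ | $n^{-(d+1-2a)/(2d)}$ |
| $a>(d-1)/2$ | no consistency |

The biweight density ($a=2$) has finite Fisher information. Its location cannot be estimated consistently for $d\le4$, but the rate is $n^{-1/5}$ for $d=5$ and $n^{-1/4}$ for $d=6$.

Smoothness alone does not decide the outcome. For $a>0$, the product density $f\propto\prod_k(1-x_k^2)_+^a$ has the same smoothness order, but $|\hat f(\xi)|\le C\prod_k(1+|\xi_k|)^{-1-a}$. Theorem 1(ii) applies to it in every dimension.

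## Proofs and supporting results

We repeatedly use the elementary Sobolev inequality on $[-1,1]^k$:
$$
\sup|F|^2\le C\sum_{m\in\{0,1\}^k}\int|\partial^mF|^2.\tag{2}
$$
To bound $\sup|F-F(0)|^2$, the term $m=0$ may be omitted.

### Proof of Lemmas 1 and 2

A Poisson process with intensity $\nu P$ satisfies $\mathbb E\prod_i\{1-u(Y_i)\}=\exp(-\nu\int u\,dP)$ for $0\le u\le1$. This gives $\mathbb EV=e^{-tP_h}$. Also $N^2\le N\le tG_h$, so $\|N\|_2^2\le t\varepsilon$.

For a square-integrable functional $F$, the Poisson Poincaré inequality states that
$$
\operatorname{Var}F\le\nu\int\mathbb E(D_zF)^2P(dz),
$$
where $D_zF$ is the change caused by adding the point $z$ (Last and Penrose, 2017, Chapter 18). Here $D_zF=\nu^{-1}\int\Psi VK_h(\cdot-z)$. Jensen's inequality and $V^2\le V$ give the variance bound.

For Lemma 2, the transform of $\psi g$ is bounded by $\|g\|_A$. Both claims follow from Plancherel's theorem. ∎

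### Proof of Theorem 1

**Part (i).** Let $\hat p=\nu^{-1}\sum_{i\le n'}K_h(\cdot-Y_i)$. Then $\int\hat p\le2$ when $n'\le n$; otherwise we return the empty set.

If $f$ is not essentially bounded, choose $h$ and $x_0$ with $m=f_h(x_0)$ as large as desired. The set $\{\vartheta:\hat p(\vartheta+x_0)\ge\underline\alpha m/2\}$ has volume at most $4/(\underline\alpha m)$. Its coverage tends to one uniformly, by Chebyshev's inequality.

Now let $f$ be bounded. Put $\tau=\eta\underline\alpha/64$, $F_h=1-e^{-\tau f_h}$ and $m=\|F_h\|_A$. We claim that $m\to\infty$ as $h\to0$.

Otherwise, since $F_h\to F=1-e^{-\tau f}$ in $L^1$, Fatou's lemma gives $F\in A$. By the Wiener–Lévy theorem, $\Phi(F)\in A$ whenever $\Phi$ is analytic near the closure of the range of $F$ and $\Phi(0)=0$ (Rudin, 1962, Chapter 6). Taking $\Phi(z)=-\tau^{-1}\log(1-z)$ gives $f\in A$, a contradiction.

Fix $h$ with $m\ge1$ large. Let $\hat\psi$ equal $\operatorname{sgn}\hat F_h$ on a ball and vanish outside it. Take the ball so large that $\int\psi F_h\ge3m/4$. Displaying the dependence of $V$ on $t$, define
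$$
T(\vartheta,t)=\int\psi(x)\{1-V_t(x+\vartheta)\}\,dx,\qquad
\mathcal S_n=\Big\{\vartheta:\max_{0\le t\le\tau/\underline\alpha}T(\vartheta,t)\ge m/4\Big\}.
$$

*Volume.* We have $|\partial_tV_t|\le2\hat pe^{-t\hat p}$, so $\|\partial_tV_t\|_2^2\le2/t$. Since $T(\cdot,0)=0$, Lemma 2 gives
$$
\big\|\max_t|T(\cdot,t)|\big\|_2\le\int_0^1(2/t)^{1/2}dt .
$$
The volume is therefore at most $C/m^2\le v$.

*Coverage.* At $t=\tau/\alpha$,
$$
\mathbb ET(\theta,t)=\int\psi F_h+\int\psi\,(1-F_h)\,N(\cdot+\theta).
$$
The last term has $L^2(d\theta)$ norm at most $2m(\tau/\underline\alpha)^{1/2}$. Its modulus exceeds $m/4$ on a volume of at most $\eta$. By Lemma 1, the variance of $T(\theta,t)$ tends to zero uniformly. This proves (i).

**Part (ii).** Take a cube $\Omega$ containing the supports of all $f(\cdot-\theta)$, $\theta\in\mathcal C$. Let $c_k$ be the Fourier coefficients of $f$ on $\Omega$, at frequencies $\xi_k$. Put $\ell_k=\log(2+|k|)$. For a smooth cutoff $\chi_0$ equal to one on the support of $f$, we have $\hat f=(2\pi)^{-d}\hat f*\hat\chi_0$. The hypothesis therefore gives $\sum|c_k|\ell_k<\infty$.

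Define
$$
Z(x)=\sum_{k\ne0}(|c_k|/\ell_k)^{1/2}\zeta_ke^{i\xi_k\cdot x},
$$
where the $\zeta_k$ are standard complex normals, independent except that $\zeta_{-k}=\bar\zeta_k$.

A stationary Gaussian trigonometric polynomial of degree at most $D\ge2$ and variance $s^2$ has expected supremum at most $Cs\sqrt{\log D}$. This is the Salem–Zygmund bound (Kahane, 1985, Chapter 6). The block of $Z$ with $2^l\le\ell_k<2^{l+1}$ has variance $O(4^{-l})$. Hence $\mathbb E\|Z\|_\infty\le C\sum_l2^{-l/2}<\infty$. For small fixed $\rho>0$, the function $(\varepsilon/|\Omega|+\rho Z)\mathbf 1_\Omega$ is thus a valid background with probability at least $1/2$.

The mixture is determined by its nonconstant Fourier coefficients
$$
X_k=\alpha c_ke^{-i\xi_k\cdot\theta}+\rho(|c_k|/\ell_k)^{1/2}\zeta_k .
$$
Let $Q_\theta$ be their law, and $Q_*$ their law without the first term. The Gaussian shift formula gives
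$$
\int(dQ_\theta/dQ_*)^2dQ_*=\exp\Big(\alpha^2\rho^{-2}\sum_{k\ne0}|c_k|\ell_k\Big)=C<\infty .
$$
Let $g(X,\theta)$ be the probability that $\mathcal S_n$ contains $\theta$ under the density coded by $X$. Set it to zero if $X$ codes no density. Then $0\le g\le1$ and $\int g(X,\theta)\,d\theta\le v$. Cauchy–Schwarz gives
$$
\int_{\mathcal C}\int g\,dQ_\theta\,d\theta\le\sqrt{Cv}.
$$
The left side is at least half the infimum in (ii). ∎

### Proof of Theorem 2 and a supporting lemma

**Lemma 3 (one step).** Let Assumption 1 hold. Take $h,r,t\in(0,1]$, put $\lambda=rh^{-\gamma}$, and suppose $t\le\nu h^d$ and $t\lambda\le1$. On the region $|p-\alpha|\le r$, $|\vartheta-\theta|\le rh$,
$$
S(p,\vartheta)=H\begin{pmatrix}\alpha-p\\\alpha(\theta-\vartheta)/h\end{pmatrix}+O\{\lambda(r+t\lambda)\}+\mathsf B+\mathsf W,
$$
where $\mathsf B$ is deterministic and $\mathsf W=S-\mathbb ES$. With suprema over this region,
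$$
\int\sup|\mathsf B|^2d\theta\le\frac{C\varepsilon}t,\qquad
\overline{\mathbb E}\sup|\mathsf W|^2\le\frac C{nh^d}.\tag{3}
$$
Both bounds improve by a factor $(r+t\lambda)^2$ if the values at $(\alpha,\theta)$ are subtracted from $\mathsf B$ and $\mathsf W$. For each individual $\theta$, $\mathbb E\sup|\mathsf W|^2\le C/(tnh^d)$.

*Proof.* Put $y=\theta-\vartheta$ and $D=\alpha f_h(\cdot-y)-pf_h$. Lemma 1 gives
$$
\mathbb ES=\int\psi\,\frac{1-e^{-tD}}t+\mathsf B,\qquad
\mathsf B=\frac1t\int\psi\,e^{-tD}N(\cdot+\vartheta).
$$

*Signal.* Summing Assumption 1 over dyadic shells shows that, for each fixed $k$,
$$
\int(1+|h\xi|)^k|\hat f_h(\xi)|\,d\xi\le Ch^{-\gamma}.\tag{4}
$$
Thus $\|D\|_A\le C\lambda$. The exponential series gives $\|(1-e^{-tD})/t-D\|_A\le Ct\lambda^2$. By Lemma 2, the first integral in $\mathbb ES$ equals $\int\psi D+O(t\lambda^2)$. For $|\xi|\le1/h$,
$$
\hat D=\hat f_h\{\alpha-p-i\alpha\,\xi\cdot y+O(r^2)\}.
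$$
Parseval's identity and the evenness of $|\hat f_h|$ give the stated linear term, with error $O(r\lambda)$.

*Background.* Write $p=\alpha+rz_0$ and $y=rhz$, with $(z_0,z)\in[-1,1]^{d+1}$. Then
$$
\mathsf B=\frac1t\int\psi(x+y)e^{\Gamma(x)}N(x+\theta)\,dx,\qquad
\Gamma=t\{pf_h(\cdot+y)-\alpha f_h\}.
$$
By (4), $\Gamma$ and each of its derivatives occurring in (2) have $A$-norm at most $Ct\lambda$. A derivative of $\psi(\cdot+y)$ multiplies its transform by a factor of modulus at most $r$.

Lemmas 1 and 2 now bound the $L^2(d\theta)$ norm of $\mathsf B$ by $C\sqrt{\varepsilon/t}$. They bound that of each nontrivial derivative by $C(r+t\lambda)\sqrt{\varepsilon/t}$. Apply (2).

*Sampling error.* We have $\mathsf W=-t^{-1}\int\Psi\,(V-\mathbb EV)(\cdot+\theta)$, where $\Psi=(\psi e^{tpf_h})(\cdot+y)$. Since $f$ is bounded, $\|\Psi\|_2\le Ch^{-d/2}$. Each nontrivial derivative again gains a factor $r+t\lambda$. Apply Lemma 1 and (2), together with
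$$
\int_{\mathcal C}P_h(x+\theta)\,d\theta\le\|f\|_\infty+1,\qquad P_he^{-tP_h}\le1/t .
$$
The first inequality gives the averaged bounds, and the second gives the bound at each $\theta$. ∎

**Tracking the location.** The schedule has $\lambda_j\ge c_*$, so $t_j\le1$. It also has $r_{j+1}\ge2^{-1-\gamma}r_j$, and $r_0=c_*$ for large $n$. Call stage $j$ *good* if both suprema in Lemma 3 are at most $c_*\lambda_j$.

Suppose a good stage starts with $|p-\alpha|\le r_j$ and $|\vartheta-\theta|\le r_jh_j$. Since $\|H^{-1}\|\le Ch_j^\gamma$, it ends with
$$
\max\{|p-\alpha|,\ |\vartheta-\theta|/h_j\}\le Cc_*r_j .
$$
The truncations cannot increase these errors, because they project onto convex sets containing the targets. Choose $c_*$ with $Cc_*\le2^{-2-\gamma}$. The starting condition then holds at stage $j+1$. The suprema in Lemma 3 allow the same data to be reused at every stage.

By (3), stage $j$ fails to be good with averaged probability at most
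$$
C\Big(\frac\varepsilon{t_j\lambda_j^2}+\frac1{nh_j^d\lambda_j^2}\Big)
\le C\Big(\frac\varepsilon{\lambda_j}+\frac1{nh_j^d\lambda_j^2}\Big).
$$
If $\beta<1$, then $\lambda_j=c_*h_j^{-\gamma}$, and the sum over $j$ is at most $C\varepsilon h_0^\gamma+C/(nh_J^{2\beta})$. If $\beta\ge1$, the stages with $\lambda_j=M2^{J-j}$ add at most $C/M$, and $nh_J^{2\beta}\to\infty$. In both cases the total is at most
$$
C\varepsilon h_0^\gamma+C/M+o(1).\tag{5}
$$
When all stages are good, the error after Step 2 is at most $r_Jh_J$. This is at most $C(M/n)^{1/(2\beta)}$ if $\beta<1$, and at most $CMn^{-(1+\gamma)/d}$ if $\beta\ge1$. It is $O(\delta_n)$ unless $\beta=1$.

**The averaging step.** Let $\beta=1$, so that $d\ge3$ and $1+\gamma=d/2$. For large $R$, restricting to an annulus preserves $H\succeq ch^{-\gamma}I$ and Lemma 3. Step 3 uses $\ell\asymp\log n$ bandwidths, each with $t\le n^{-0.2}$.

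If all earlier stages were good, the current pair lies in the region of Lemma 3 with $r=CMn^{-1/2}/h$. Here $r+t\lambda=O(n^{-0.05})$. Let $\phi_h$ consist of the location coordinates of $hH^{-1}\psi$. These filters have disjoint spectra, with $|\hat\phi_h|\le Ch^{d/2}$ and $\|\phi_h\|_2\le C$.

By the improved form of (3), the averaged step equals
$$
\theta-\vartheta+\frac1{p\ell}\sum_h\frac1t\int\phi_h\{1-e^{t\alpha f_h}V(\cdot+\theta)\}+O_p(n^{-0.55}),
$$
under $\overline{\Pr}_G$ and uniformly in $G$.

Factor $V=V^fV^G$ over the independent signal and background points. Put $U=e^{t\alpha f_h}V^f(\cdot+\theta)$, so that $\mathbb EU=1$. The expression in braces equals
$$
\{1-V^G(\cdot+\theta)\}+(1-U)V^G(\cdot+\theta).
$$
The law of $V^G$ does not involve $\theta$, and $\mathbb E\|1-V^G\|_2^2\le t$. The contributions of the first term are orthogonal in $L^2(\mathbb R^d,d\theta)$. Their sum has mean square at most $C\sum_hh^d/t\le C\ell/n$.

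The sum of the contributions of the second term is centred given the background points. The Poincaré inequality for the signal points bounds its mean square by
$$
\frac Cn\,\overline{\mathbb E}\Big\|\sum_hK_h*\{\phi_he^{t\alpha f_h}V(\cdot+\theta)\}\Big\|_2^2
\le\frac Cn(\ell+\ell^2n^{-0.2}).
$$
Here we used the orthogonality of the $K_h*\phi_h$ and the bound $\overline{\mathbb E}|e^{t\alpha f_h(x)}V(x+\theta)-1|^2\le Ct$. The final error is therefore $O_p\{(n\ell)^{-1/2}\}$, as required.

**Conclusion.** For (i), choose $h_0$ small and $M$ large in (5). One grid point satisfies the starting condition.

For (ii), take $\underline\alpha=1/2$ and $h_0=C'\bar\varepsilon$ with $C'$ large. By (1), the pilot satisfies the starting condition with probability tending to one. Then (5) gives the stated bound.

It remains to prove pointwise consistency. For each fixed $j$ and all large $n$, we have $r_j=c_*$ and $t_j=h_j^\gamma$. With these values, let $E_G$ be the set of $\theta$ at which $\sup|\mathsf B|>c_*\lambda_j$ for some $j\ge0$. It does not depend on $n$, and (3) gives $|E_G|\le C\varepsilon h_0^\gamma$.

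For $\theta\notin E_G$, the last bound in Lemma 3 shows that stages $0,\dots,j$ are good with probability tending to one. All later steps have total length at most $h_j+n^{-0.4}$. Since $j$ is arbitrary, consistency follows. ∎

### Proof of Theorem 3

Let $\mathcal M$ be the centred Hardy–Littlewood maximal operator. It satisfies $|\{\mathcal MG>s\}|\le C\varepsilon/s$ and is bounded on $L^2$ (Stein, 1993, Chapter I).

In both cases, start from $\tilde\theta$. Use $h_j=2^{-j}h_0$, with $h_0$ a small constant, for as long as $\nu h_j^d\ge1$. We construct steps of length at most $h_j$ with the following property outside $E_G$: for a fixed $c\in(0,1]$, an error of at most $ch_j$ becomes an error of at most $ch_j/2$, except with probability $C/(nh_j^d)$.

Summing these probabilities and using (1) gives
$$
\Pr_{\theta,G}(|\hat\theta_n-\theta|>3h_j)\le C/(nh_j^d),
$$
which proves the theorem.

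**Case (a).** Translate the jump to zero and let $\Delta=f(0+)-f(0-)$. Let $T_h(\vartheta)$ be the number of points in $(\vartheta,\vartheta+h]$ minus the number in $(\vartheta-h,\vartheta]$, divided by $\nu h\Delta$. At stage $j$, maximize $T_{h_j}$ within distance $h_j$ of the current estimate.

For $|\vartheta-\theta|\le2h$, the statistic differs from $\alpha(1-|\vartheta-\theta|/h)_+$ by three terms.

- The variation of $f$ on either side of zero contributes at most $1/20$ if $h_0$ is small.
- The background contributes at most $6\mathcal MG(\theta)/|\Delta|$. This is at most $1/20$ outside a set $E_G$ of length $C\varepsilon$.
- Outside $E_G$, the interval $[\theta-3h,\theta+3h]$ has $P$-mass $O(h)$. By Doob's inequality, the supremum of the sampling error exceeds $1/20$ with probability at most $C/(nh)$.

If $\alpha\ge3/5$, the maximizer is then within $h/2$ of $\theta$. This is the required property with $c=1$.

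**Case (b).** Put $a=(d-1)/2$ and $t=1$, and write $N_h$ for $N$. Let $\sigma$ be the uniform law on the unit sphere. Choose a nonzero real radial $k\in C_c^\infty$ whose transform vanishes at zero to order at least $a+1$, and put $k_h=h^{-d}k(\cdot/h)$. With $c_f$ the normalizing constant of $f$, let
$$
g(s)=c_f\int(2s+2v_1)_+^a(K*k)(v)\,dv .
$$
This smooth function is not constant, since the distributional transform of $s_+^a$ has no zeros away from the origin. Choose $s_0$ with $\kappa=g'(s_0)/d\ne0$. Define
$$
\psi_h(x)=h^{-a}\int\omega\,k_h\{x-(1-hs_0)\omega\}\,\sigma(d\omega),\qquad
S_h(\vartheta)=\int\psi_h\{1-V(\cdot+\vartheta)\}.
$$
The step is the average of $hS_h/\kappa$ over $h\in[h_j,2h_j]$, truncated to length $h_j$.

The transform of $\omega\,\sigma(d\omega)$ is $O(|\xi|^{-a})$ (Stein, 1993, Chapter VIII). Hence
$$
|\hat\psi_h(\xi)|\le C|h\xi|(1+|h\xi|)^{-2d-2}.\tag{6}
$$
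Write $\theta-\vartheta=hz$ with $|z|\le1$, and put $F=1-e^{-\alpha f_h(\cdot-hz)}$. Then
$$
\mathbb ES_h=\int\psi_hF-\int\psi_hF\,N_h(\cdot+\vartheta)+\int\psi_hN_h(\cdot+\vartheta).
$$

*First term.* For unit $\omega$,
$$
h^{-a}f(\omega-hv)=c_f(2\omega\cdot v-h|v|^2)_+^a\le C|v|^a .
$$
Thus $f_h(\cdot-hz)=O(h^a)$ on the support of $\psi_h$, while $\|\psi_h\|_1=O(h^{-a})$. Dominated convergence gives, uniformly in $z$ as $h\to0$,
$$
\int\psi_hF=\alpha\int\omega\,g(s_0+\omega\cdot z)\,\sigma(d\omega)+o(1)=\alpha\kappa z+O(|z|^2)+o(1).
$$

*Second term.* We have $N_h\le N^*=\min(1,\mathcal MG)$. The weak-type inequality gives $\|N^*\|_2^2\le C\varepsilon$. For all $h$ and $z$, the second term is bounded by $C\int\mathcal MN^*(\theta+\omega)\,\sigma(d\omega)$. This function of $\theta$ has squared $L^2$ norm at most $C\varepsilon$.

*Third term.* Let $Z_h(\theta)$ be the supremum of its modulus over $z$. By (2), (6) and Plancherel's theorem, $\|Z_h\|_2\le Ch\|\nabla N_h\|_2$. The heat equation $\partial_hG_h=h\Delta G_h$ gives
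$$
\frac d{dh}\int(1-e^{-2G_h})=4h\|\nabla N_h\|_2^2 .
$$
The integral on the left stays in $[0,2\varepsilon]$. Therefore $\iint Z_h(\theta)^2h^{-1}\,dh\,d\theta\le C\varepsilon$.

*Conclusion.* Fix a small $c$, and then a sufficiently small $h_0$. Outside a set $E_G$ of volume $C_c\,\varepsilon$, the second term and every dyadic average of $Z_h$ are at most $c^2$. Lemma 1, (2) and (6) give $\mathbb E\sup_z|S_h-\mathbb ES_h|^2\le C/(nh^d)$.

Except with probability $C_c/(nh_j^d)$, an error of at most $ch_j$ thus becomes an error of at most $C(\varepsilon c+c^2)h_j$. This is at most $ch_j/2$ when $c$ and $\varepsilon_0$ are small. ∎

### Proof of Theorem 4

**A random background.** Let $b$ be the probability density proportional to $1/w$. Choose a real Schwartz function $\varphi$ whose transform equals one on the unit ball and is supported in $(-\pi,\pi)^d$. The sampling theorem gives
$$
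f^{(j)}(x-\theta)=\sum_{k\in\mathbb Z^d}f^{(j)}(2^{-j}k-\theta)\,\varphi(2^jx-k).
$$
Put $\varphi_{jk}=\varphi(2^j\cdot-k)-2^{-jd}b$. These functions integrate to zero. Since $w(x+z)\le Cw(x)w(z)$,
$$
\sum_k|\varphi_{jk}|/w(2^{-j}k)\le Cb .
$$

Take $J\le\infty$ and positive $s_j$ with $\sum_{j\le J}s_j\le C$. Let the $\zeta_{jk}$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Give $G$ the density
$$
\varepsilon b+\sum_{j\le J}\sum_k\sigma_{jk}\zeta_{jk}\varphi_{jk},\qquad \sigma_{jk}=c\,s_j/w(2^{-j}k).
$$
For small $c$, this density is bounded, continuous and at least $\varepsilon b/2$, and it has mass $\varepsilon$. Its law does not involve $\theta$.

**Distance between experiments.** Put $X_{jk}=\alpha f^{(j)}(2^{-j}k-\theta)+\sigma_{jk}\zeta_{jk}$. The mixture density equals
$$
b+\sum_{j\le J}\sum_kX_{jk}\varphi_{jk}+\alpha\sum_{j>J}f^{(j)}(\cdot-\theta).
$$
Let $Q_\theta$ be the joint law of $X$ and the sample. With $d_H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, define
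$$
\omega(y)=\int_{\mathcal C}d_H^2(Q_\theta,Q_{\theta+y})\,d\theta,\qquad|y|\le1 .
$$

Shifting $\zeta_{jk}$ by $s$ costs at most $Cs^2$ in squared Hellinger distance. At a value of $X$ that is possible under both locations, both sampling densities are at least $\varepsilon b/2$, and they differ only in the last sum. Write $\Delta_yg=g(\cdot-y)-g$. Subadditivity of $d_H^2$ and the identity $\int_{\mathcal C}\sum_kg(2^{-j}k-\theta)\,d\theta=2^{jd}\int g$ give
$$
\omega(y)\le C\sum_{j\le J}2^{jd}s_j^{-2}\|w\Delta_yf^{(j)}\|_2^2+Cn\Big\|w\sum_{j>J}\Delta_yf^{(j)}\Big\|_2^2 .
$$

Since $f^{(j)}=f^{(j)}*2^{jd}\varphi(2^j\cdot)$, the weighted Young inequality gives
$$
\|w\Delta_yf^{(j)}\|_2\le C\min(1,2^j|y|)2^{-j\beta}.
$$
In the last norm we may replace $w$ by the comparable weight $w*\varphi_0$, where $\varphi_0$ is a Schwartz probability density with compact spectrum. The weighted summands then have spectra with bounded overlap. Plancherel's theorem yields
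$$
\omega(y)\le C\sum_{j\le J}s_j^{-2}2^{j(d-2\beta)}\min(1,4^j|y|^2)+Cn\sum_{j>J}4^{-j\beta}\min(1,4^j|y|^2).\tag{7}
$$

**Reduction for lists.** Suppose the list has at most $L$ points. Let $y_l=3l\delta e_1$ for $l=1,\dots,m$, where $3m\delta\le1$. Each entry lies within $\delta$ of at most one of the points $\theta+y_l$. Shift the integration variable by $y_l$, replace $Q_{\theta+y_l}$ by $Q_\theta$, and average over $l$. This gives
$$
\mathbb E_G\overline{\Pr}_G\{\operatorname{dist}(\theta,\mathcal L_n)\le\delta\}\le\frac Lm+3m\delta+\max_{l\le m}\sqrt{\omega(y_l)} .\tag{8}
$$

**Part (i).** Choose $2^{Jd}\asymp n$ and $s_j=2^{(j-J)/2}$. The first sum in (7) is at most $C|y|^2n^{1-2(\beta-1)/d}$. The second is at most a constant times
$$
\begin{cases}
n|y|^{2\beta},&\beta<1,\\
n|y|^2\log\{2+(n^{1/d}|y|)^{-1}\},&\beta=1,\\
|y|^2n^{1-2(\beta-1)/d},&\beta>1.
\end{cases}
$$
For $\beta\le d/2$ we have $\delta_n\le Cn^{-1/2+(\beta-1)/d}$. Both sums therefore tend to zero when $|y|=o(\delta_n)$. Apply (8) with $\delta=\delta_n'$ and $m\to\infty$ sufficiently slowly.

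For the known background $\varepsilon b$, only the second sum is present, and it runs over all $j\ge0$. It is $O(n|y|^{2\beta})$ for $\beta<1$ and $O\{n|y|^2\log(2/|y|)\}$ for $\beta=1$. This proves the last claim in (i).

**Part (ii).** Choose $J=\infty$ and $s_j=2^{-j(\beta-d/2)/2}$. The law of $G$ is now independent of $n$. By (7) and dominated convergence, $\omega(y)\to0$ as $y\to0$, uniformly in $n$. Hence the left side of (8) tends to zero with $\delta$, uniformly in $n$.

By Fatou's lemma, the pairs $(G,\theta)$ at which the lists are consistent form a null set. Fubini's theorem gives the required $G$. ∎

### Proof of Proposition 1

Let $\Omega=[0,s]^d$ and $f_-=\inf_{y\in\Omega}f(\cdot-y)$. By monotone convergence, $\int f_-\to1$ as $s\to0$. Fix $s\le1$ with $\alpha(1-\int f_-)\le\varepsilon$.

For $\theta'\in\Omega$, take the background $\alpha\{f(\cdot-\theta')-f_-\}+G_0$, where a fixed measure $G_0$ supplies the remaining mass. The sampling law is then symmetric in $(\theta,\theta')$. When $\theta\ne\theta'$, the estimator cannot converge to both. It is therefore inconsistent on at least half of $\Omega^2$. Fubini's theorem gives the claim with $c=s^d/2$. ∎

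### Proof of Corollary 1

Fix a component with $\alpha_j\ge\underline\alpha$ and condition on the other locations. The other components and $G$ form a background that does not involve $\theta_j$. Apply Theorem 2(i) with $\eta\underline\alpha/2$ in place of $\eta$. A union bound over the at most $1/\underline\alpha$ such components completes the proof. ∎
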